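Claude

*Autonomous unpublished manuscript*

Research Article

# Step Thresholds of an Averaged Two-Resolvent Algorithm for Convex Minimization and Equilibrium Problems in Hilbert Spaces

We ask how long the inner step $\gamma$ may be in the anchored two-resolvent algorithm of Huang and Hong, who require $\gamma<2$. The step and the resolvent parameters are constant, the latter have ratio $\rho$, and the Mann weight tends to $b\in[0,1)$. For convex minimization we prove strong convergence below an explicit number $\Gamma^*(\rho,b)$, which equals $\rho+2/(1-b)$ up to a critical ratio and follows a square-root law beyond it. Polyhedral functions with attracting periodic orbits show that $\Gamma^*$ is the exact threshold on the whole linear branch, and also whenever $b^3\rho\le(1+\sqrt{1-b^2})^2$. For all other parameters it is optimal within a factor smaller than $\sqrt2$. For general monotone equilibrium problems with $b>0$, we find the exact threshold when $2\rho b(1-b)\le1-3b$, and we show that the threshold is $\sqrt{2(1+b)\rho/b}+O(1)$ for each fixed $b$.

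## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $I$ is its identity mapping, and $C\subseteq\mathcal H$ is nonempty, closed, and convex. The equilibrium problem [1] for $f:C\times C\to\mathbb R$ asks for a point of
$$\Omega=\{x\in C: f(x,y)\ge0,\ \forall y\in C\}.$$
We assume that $\Omega\ne\emptyset$ and that, for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

*Convex minimization* is the case $f(x,y)=\varphi(y)-\varphi(x)$. For $r>0$, the resolvent $J_rx$ is the unique $z\in C$ with $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$, cf. [1, 2].

Huang and Hong [3, Corollary 23] specialized their split feasibility method to a single equilibrium problem. With constant parameters their algorithm is
$$x_{n+1}=a_nu+b_nx_n+c_nJ_\alpha[I-\gamma(I-J_\beta)]x_n+d_ne_n.\tag{1}$$
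Here $\{e_n\}$ is bounded, the four weights are nonnegative with sum $1$, $a_n\in(0,1)$, and
$$a_n\to0,\qquad \sum_na_n=\infty,\qquad d_n/a_n\to0.\tag{2}$$
They obtained strong convergence to the projection $P_\Omega u$ when $0<\gamma<2$, $\sum d_n<\infty$, and $\liminf b_nc_n>0$. Mann averaging, that is, a positive weight on $x_n$, is thus part of their hypotheses.

Fix $\rho=\alpha/\beta$ and $b\in[0,1)$, and put $c=1-b$. Call $\gamma>0$ *admissible* for a class of problems if (1) converges strongly to $P_\Omega u$ for every problem in the class, in every Hilbert space, and for all data satisfying (2) with $b_n\to b$. The *threshold* is the supremum of those $t$ for which every $\gamma\in(0,t)$ is admissible. We denote it by $\Gamma_{\min}(\rho,b)$ for convex minimization and by $\Gamma_{\rm eq}(\rho,b)$ for all equilibrium problems. Clearly $\Gamma_{\rm eq}\le\Gamma_{\min}$.

The closest results known to us treat the two factors in (1) as unrelated mappings, so their bounds do not depend on $\rho$.

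(i) The calculus of conically averaged mappings [4, 5] and of relaxed cutters [6] covers $\gamma<2(1+b)$.

(ii) For minimization, (1) without anchor and errors is an under-relaxed forward-backward method. Descent arguments then allow $\gamma<2/c$, cf. [7].

(iii) For $\rho=1$ and $b=0$, the unanchored method is the proximal algorithm with alternated inertia. It is known to converge for $1\le\gamma\le2$ [8, Lemma 6].

Steps longer than $2$ also occur in specially designed schedules for gradient descent [9, 10] and for the relaxed proximal algorithm with one resolvent parameter [11]. Those works optimize rates and do not consider (1).

Put $\theta=b/(1+\sqrt{1-b^2})$, so that $b=2\theta/(1+\theta^2)$, and define
$$\Gamma^*=\begin{cases}\rho+\dfrac2c,&\theta(1+c\rho)\le1,\\[2mm]\dfrac1c\left(1+\dfrac{\sqrt{2\theta(1+c\rho)-1}}{\theta}\right),&\theta(1+c\rho)>1.\end{cases}\tag{3}$$
Our main result is the following.

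*For all $\rho>0$ and $b\in[0,1)$,*
$$\Gamma^*\le\Gamma_{\min}(\rho,b)\le\sqrt{1+\theta^2}\;\Gamma^*.$$
*If $\theta(1+c\rho)\le1$ or $b\theta^2\rho\le1$, then $\Gamma_{\min}(\rho,b)=\Gamma^*$.*

For example, let $b=3/5$. The threshold is $\rho+5$ for $\rho\le5$ and $\frac52(1+\sqrt{12\rho/5-3})$ for $5\le\rho\le15$. The second expression remains within $6\%$ of the threshold for every larger $\rho$.

For equilibrium problems with $b>0$, we show that the bound imposed by plane rotations is the threshold precisely when $2\rho bc\le1-3b$. We also determine $\Gamma_{\rm eq}$ for all $\rho$ up to an additive constant depending only on $b$.

Section 3 contains the convergence theorems and Section 4 the counterexamples. Section 5 combines them. Two general methods are borrowed from the worst-case analysis of first-order algorithms [12–14]: adding valid inequalities until a sum of squares appears, and interpolating a periodic orbit. The proof of Theorem 6(ii) uses the transportation formula of Burachik, Sagastizábal, and Svaiter [15].

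## 2. Preliminaries

We collect the facts and notation used later. Replacing $f$ by $\beta f$, we assume from now on that $\beta=1$ and $\alpha=\rho$.

**Lemma 1** (see [16]). *Under (A1)–(A4), there is a maximal monotone operator $M$ with $M^{-1}0=\Omega$ and $J_r=(I+rM)^{-1}$ for all $r>0$.*

The mapping $I-J_1$ is nonexpansive, and the graph of $M$ is sequentially closed in the weak-strong topology. For convex minimization, $M=\partial\varphi$, where $\varphi=+\infty$ outside $C$. In that case the Moreau envelope $x\mapsto\varphi(J_1x)+\frac12\|x-J_1x\|^2$ has gradient $I-J_1$. See [17] for these facts.

**Lemma 2** (see [18]). *Suppose that $W_n\ge0$ and $W_{n+1}\le(1-a_n)W_n+a_n\mu_n$ for all large $n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, and $\limsup\mu_n\le0$. Then $W_n\to0$.*

With a point $x$ we associate
$$y=J_1x,\quad v=x-y,\quad z=J_\rho(x-\gamma v),\quad w=(x-\gamma v-z)/\rho,\quad g=x-z.$$
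We also put $x'=bx+cz$, $y'=J_1x'$, and $v'=x'-y'$. The pairs $(y,v)$, $(z,w)$, and $(y',v')$ lie in the graph of $M$, and
$$x=y+v,\qquad y'+v'=bx+cz,\qquad x-z=\gamma v+\rho w.\tag{4}$$
Throughout, we write
$$X=c\gamma-1>-1,\qquad Y=1+c\rho>1.$$
With $\varepsilon=y-y'$, the relations (4) alone give
$$c\rho w=\varepsilon-Xv-v',\qquad c(z-y')=v'-bv-b\varepsilon,\tag{5}$$
and hence
$$c^2\rho\langle v'-w,y'-z\rangle=\langle Yv'+Xv-\varepsilon,\ b\varepsilon+bv-v'\rangle.\tag{6}$$
Finally, put $\sigma=\rho+\gamma$ and
$$q=\rho^2\|w\|^2-\gamma(\gamma-2)\|v\|^2+b\|g\|^2,\qquad D(\sigma)=-c\sigma^2+2(1+\rho)\sigma-2\rho.\tag{7}$$
Thus $q$ is a quadratic form in $(v,w)$, and $q=D(\sigma)\|v\|^2$ when $w=v$.

## 3. Strong Convergence Theorems

Let $\{x_n\}$ be generated by (1), with (2) and $b_n\to b$. A subscript $n$ marks the objects associated with $x_n$. Put
$$p=P_\Omega u,\quad E_n=\|v_n\|^2+\|w_n\|^2,\quad \pi_n=\langle v_n,y_n-p\rangle\ge0,\quad r_n=x_{n+1}-x_n'.$$
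For long steps the distance to $p$ may increase. The next lemma allows a correction term to compensate for this.

**Lemma 3.** *Suppose that there are numbers $L_n\ge0$ and $\eta,K>0$ such that, for all large $n$,*
$$L_{n+1}-L_n\le cq_n+c\gamma\pi_n-\eta(E_n+L_n)+K\|r_n\|^2.\tag{8}$$
*Then $x_n\to p$ strongly.*

*Proof.* Put $R_n=\|x_n-p\|^2$ and $k_n=a_n(u-x_n)+d_n(e_n-x_n)$. Then
$$x_{n+1}=x_n-c_ng_n+k_n,\qquad r_n=(c-c_n)g_n+k_n.$$
Since $\langle w_n,z_n-p\rangle\ge0$, we have
$$2\langle g_n,x_n-p\rangle\ge2\gamma\pi_n+2\gamma\|v_n\|^2+2\rho\langle w_n,g_n\rangle=2\gamma\pi_n+q_n+c\|g_n\|^2.$$
As $c_n\to c>0$, it follows for large $n$ that
$$\|x_n-c_ng_n-p\|^2\le R_n-c\gamma\pi_n-cq_n+o(1)E_n.$$
By (2), $\|k_n\|^2=O(a_n^2)(1+R_n)$ and
$$\langle k_n,x_n-p\rangle\le a_n\langle u-p,x_n-p\rangle-a_nR_n+o(a_n)(1+R_n).$$
Also $2\|k_n\|\|g_n\|\le\frac\eta4E_n+O(\|k_n\|^2)$. Expanding $R_{n+1}$ and adding (8), we find that $W_n=R_n+L_n$ eventually satisfies
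$$W_{n+1}\le W_n-\eta L_n-\tfrac\eta2E_n-2a_nR_n+2a_n\langle u-p,x_n-p\rangle+a_n\delta_n(1+R_n),$$
where $\delta_n\to0$. Once $a_n\le\eta$ and $\delta_n\le1/2$, this gives $W_{n+1}\le(1-a_n)W_n+a_n\mu_n$ with
$$\mu_n=2\langle u-p,x_n-p\rangle-\frac{R_n}2-\frac{\eta E_n}{2a_n}+\delta_n.$$

Suppose that $\mu_n$ stays above a positive constant along a subsequence. Along it, $x_n$ is bounded and $E_n=O(a_n)$. Thus $v_n\to0$, and every weak cluster point of the subsequence lies in $\Omega$. The projection inequality gives $\limsup\langle u-p,x_n-p\rangle\le0$ along the subsequence, a contradiction. Therefore $\limsup\mu_n\le0$, and Lemma 2 applies. □

We treat minimization first. With $1/\theta=\infty$ if $b=0$, define
$$\Psi(X)=\begin{cases}1,&-1<X\le1,\\X,&1\le X\le1/\theta,\\(\theta X^2+1/\theta)/2,&X\ge1/\theta.\end{cases}\tag{9}$$
By (3), $\Psi(c\Gamma^*-1)=Y$. Hence $\gamma<\Gamma^*$ if and only if $\Psi(X)<Y$.

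**Proposition 4.** *Let $M=\partial\varphi$ and $0<\gamma<\Gamma^*$. There are $\mu,\kappa,\eta_0>0$ such that*
$$\Theta(x)=\mu\big(\varphi(J_1x)-\min\varphi\big)+\kappa\|x-J_1x\|^2$$
*satisfies $\Theta(x')\le\Theta(x)-\eta_0\|v\|^2$ for all $x$.*

*Proof.* For a real number $\nu$, put
$$S=Y-\frac b4\big((X+1)^2+\nu^2\big),\qquad T=X-bY-\frac b2\nu(X-1),\tag{10}$$
and let $\mu=1+b(Y-\nu)$ and $\kappa=b(X+1)^2/4+S/2$. Denote by $P$ the quantity in (6), which is nonnegative by monotonicity. Expansion gives
$$\begin{aligned}&\mu\langle v',\varepsilon\rangle-P+\kappa(\|v\|^2-\|v'\|^2)\\&\qquad=b\Big\|\varepsilon-\frac{(X-1)v+\nu v'}2\Big\|^2+\frac S2(\|v\|^2+\|v'\|^2)+T\langle v,v'\rangle.\end{aligned}\tag{11}$$

We choose $\nu$ as follows, and first evaluate (10) with $\Psi(X)$ in place of $Y$.

(a) If $X\le1$, take $\nu=1-X$. Then $S-T=(1-X)(1+bX)$ and $S+T=c(1+X)$.

(b) If $1<X\le1/\theta$, take $\nu=X-1$. Then $S=T=(X-\theta)(1-\theta X)/(1+\theta^2)$.

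(c) If $X>1/\theta$, take $\nu=1/\theta-\theta X$. Then $S=T=0$.

In each case $S\ge|T|$. Passing from $\Psi(X)$ to the actual value $Y$ raises $S$ by $Y-\Psi(X)>0$ and changes $T$ by only $b$ times this amount. So in fact $S>|T|$, and $\kappa>0$. In each case $Y-\nu>-1$, so $\mu>0$.

Convexity gives $\varphi(y)-\varphi(y')\ge\langle v',\varepsilon\rangle$. Thus $\Theta(x)-\Theta(x')$ is at least the left side of (11), and we may take $\eta_0=(S-|T|)/2$. □

**Theorem 5.** *For $\rho>0$ and $b\in[0,1)$, every $\gamma\in(0,\Gamma^*)$ is admissible for convex minimization.*

*Proof.* Up to a constant, $\Theta$ is a linear combination of the Moreau envelope and $\|(I-J_1)\cdot\|^2$. Therefore
$$\Theta(x_{n+1})\le\Theta(x_n')+O(\|v_n'\|\|r_n\|+\|r_n\|^2),$$
where $\|v_n'\|\le\|v_n\|+c\|g_n\|=O(\sqrt{E_n})$. Put $L_n=(1+c\gamma^2)\Theta(x_n)/\eta_0$. By (7),
$$-(1+c\gamma^2)\|v_n\|^2\le cq_n-\|v_n\|^2-c\rho^2\|w_n\|^2.$$
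Proposition 4 and Young's inequality now yield
$$L_{n+1}-L_n\le cq_n-\eta_1E_n+K\|r_n\|^2$$
for some $\eta_1,K>0$. Since $\varphi(y_n)-\min\varphi\le\pi_n$, we have $L_n=O(\pi_n+E_n)$. Hence (8) holds for small $\eta$. □

An equilibrium problem has no objective function, so it needs different correction terms.

**Theorem 6.** *Let $b\in(0,1)$. Every $\gamma\in(0,2]$ is admissible for equilibrium problems. A step $\gamma>2$ is admissible provided that one of the following conditions holds:*

(i) *$b\sigma\le1$ and $D(\sigma)>0$;*

(ii) *$\rho>\sqrt{\gamma(\gamma-2)}+\dfrac{b\gamma^2}{2(1+b)}$.*

*Proof.* If $\gamma\le2$, then $q$ is positive definite, and Lemma 3 applies with $L_n=0$. Let $\gamma>2$.

*Case I.* Assume (i). Put $s=v'-v$ and $t=\rho(w-v)$. Then
$$y-z=(\sigma-1)v+t,\quad y'-z=(b\sigma-1)v+bt-s,\quad y'-y=-c\sigma v-ct-s.$$
Let
$$m=\frac{c\sigma}2-1,\qquad A=\frac1c\Big(1+b\rho-\frac{2m}{\sigma-1}\Big),\qquad\kappa=\frac{(1-b\sigma)\rho+Ac\sigma}2.$$
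Since $2m<\sigma-1$, both $A$ and $\kappa$ are positive. Comparing coefficients in $v,s,t$, we obtain
$$\begin{aligned}&\frac{(1-b\sigma)\rho}{\sigma-1}\langle v-w,y-z\rangle+\rho\langle v'-w,y'-z\rangle+A\langle v'-v,y'-y\rangle\\&\qquad=\kappa(\|v\|^2-\|v'\|^2)-\frac{\|ct-ms\|^2}{c(\sigma-1)}-\frac{(1+b)D(\sigma)}{4c(\sigma-1)}\|s\|^2.\end{aligned}\tag{12}$$
The left side is nonnegative. Hence $\|v'\|^2\le\|v\|^2-\eta_0\|t\|^2$ for some $\eta_0>0$, and so
$$\|v_{n+1}\|^2\le\|v_n\|^2-\eta_0\|t_n\|^2+2\|v_n\|\|r_n\|+\|r_n\|^2.$$
When $t=0$ we have $q=D(\sigma)\|v\|^2$. Thus $cq+\Lambda\eta_0\|t\|^2$ is positive definite for large $\Lambda$. By Young's inequality, (8) holds with $L_n=\Lambda\|v_n\|^2$.

*Case II.* Assume (ii). Starting from $(\bar z_1,\bar w_1,\tau_1)=(p,0,0)$, define
$$\bar z_{n+1}=b\bar z_n+cz_n,\quad\bar w_{n+1}=b\bar w_n+cw_n,\quad\tau_{n+1}=b\tau_n+bc\langle w_n-\bar w_n,z_n-\bar z_n\rangle.$$
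For any $(y,v)$ in the graph of $M$, the numbers $F_n=\langle v-\bar w_n,y-\bar z_n\rangle+\tau_n$ satisfy
$$F_{n+1}=bF_n+c\langle v-w_n,y-z_n\rangle.$$
So $F_n\ge0$ by induction. Put $\delta_n=x_n-\bar z_n$. Choosing $(y,v)=(z_n,w_n)$ and then $(y,v)=(y_n,v_n)$ gives
$$\tau_{n+1}\ge b^2\tau_n\ge0,\qquad\tau_n\ge\langle v_n-\bar w_n,v_n-\delta_n\rangle.\tag{13}$$

We drop the index $n$, use $+$ for $n+1$, and write $s=w-\bar w$. Since $\delta_+=b\delta+r$, we have
$$\begin{aligned}(\tau_+-\tau)/c&=-\tau+b\langle s,\delta-g\rangle,\\(\|\bar w_+\|^2-\|\bar w\|^2)/c&=2\langle s,w\rangle-(1+b)\|s\|^2\le\|w\|^2-\|\bar w\|^2,\\(\|\delta_+\|^2-\|\delta\|^2)/c&\le-\|\delta\|^2+\|r\|^2/c^2.\end{aligned}$$
Moreover, $g=\gamma v+\rho w$ implies
$$-2\langle s,g\rangle+\rho\big(2\langle s,w\rangle-(1+b)\|s\|^2\big)\le\frac{\gamma^2\|v\|^2}{\rho(1+b)}.$$

Let $\kappa=\sqrt{\gamma(\gamma-2)}$, $\lambda\in(0,1)$, $\Lambda>0$, and
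$$L=2\rho\kappa\tau+(\lambda+b\kappa)\rho^2\|\bar w\|^2+\Lambda\|\delta\|^2.$$
Applying (13) to the fraction $\lambda$ of $\tau$, we deduce that
$$\frac{L_+-L}c-q\le-2\rho\kappa(1-\lambda)\tau-\Phi+2\rho\kappa\langle\lambda(v-\bar w)+bs,\delta\rangle-\Lambda\|\delta\|^2+\frac\Lambda{c^2}\|r\|^2,$$
where
$$\Phi=(1-\lambda)\rho^2\|w\|^2+\lambda\|\rho\bar w-\kappa v\|^2+\kappa\Big(2\lambda\rho-(1+\lambda)\kappa-\frac{b\gamma^2}{1+b}\Big)\|v\|^2.$$
By (ii), $\Phi$ is positive definite in $(v,w,\bar w)$ for $\lambda$ near $1$. A large $\Lambda$ then absorbs the mixed term containing $\delta$, and (8) follows. □

## 4. Divergence Theorems

In this section we prescribe an orbit first and construct the problem afterwards. Given vectors $y_n,v_n$, $n\in\mathbb Z$, define, in accordance with (4),
$$x_n=y_n+v_n,\qquad z_n=\frac{x_{n+1}-bx_n}c,\qquad w_n=\frac{x_n-z_n-\gamma v_n}\rho.\tag{14}$$
Suppose that these vectors lie in a Euclidean space, have period $N\ge2$, and are indexed modulo $N$.

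They form a *convex cycle* if
$$\begin{gathered}\inf_{n\ne m}\langle v_n,y_n-y_m\rangle>0,\qquad\inf_{n\ne m}\langle w_n,z_n-z_m\rangle>0,\\\sup_{n,m}\langle v_n,z_m-y_n\rangle<\inf_{n,m}\langle w_n,z_n-y_m\rangle.\end{gathered}\tag{15}$$
They form a *monotone cycle* if
$$\begin{gathered}\inf_{n\ne m}\langle v_n-v_m,y_n-y_m\rangle>0,\qquad\inf_{n\ne m}\langle w_n-w_m,z_n-z_m\rangle>0,\\\inf_{n,m}\langle v_n-w_m,y_n-z_m\rangle>0.\end{gathered}\tag{16}$$

**Lemma 7.** *If a monotone cycle exists, then $\gamma$ is not admissible for equilibrium problems. If a convex cycle exists, then $\gamma$ is not admissible even for minimizing polyhedral convex functions over cubes.*

*Proof.* Let $C$ be a cube containing all $y_n$ and $z_n$. For small $\delta>0$, let $\mathcal G$ consist of the pairs $(y_n,v_n)$ and the pairs $(z_n,w)$ with $\|w-w_n\|\le\delta$. We construct $f$ satisfying (A1)–(A4) and
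$$f(z,y)\ge\langle w,y-z\rangle,\qquad\forall(z,w)\in\mathcal G,\ \forall y\in C.\tag{17}$$

For a convex cycle, choose $h$ strictly between the two sides of the last inequality in (15), and put
$$\varphi(x)=\max_n\max\{\langle v_n,x-y_n\rangle,\ h+\langle w_n,x-z_n\rangle+\delta\|x-z_n\|_1\}.$$
For small $\delta$, (15) gives $\varphi(y_n)=0$ and $\varphi(z_n)=h$. Therefore $f(x,y)=\varphi(y)-\varphi(x)$ satisfies (17).

For a monotone cycle, $\mathcal G$ is monotone when $\delta$ is small. Let $M_0$ be a maximal monotone extension. Take a closed ball $B$ whose interior contains all second components of $\mathcal G$, and let $N_B$ be its normal cone operator. By Rockafellar's sum theorem, $M_1=(M_0^{-1}+N_B)^{-1}$ is maximal monotone. It extends $\mathcal G$ and has bounded range, so it has full domain [17]. Put $f(x,y)=\max_{w\in M_1x}\langle w,y-x\rangle$. Then (A1), (A2), (A4), and (17) are immediate. Condition (A3) holds because $M_1$ has closed graph and bounded range.

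In both cases $\Omega\neq\emptyset$, by Brouwer's theorem applied to $J_1$ on $C$. By (17), $J_1x_n=y_n$, and $J_\rho$ equals $z_n$ on the ball of radius $\rho\delta$ about $x_n-\gamma v_n$. Hence $J_\rho[I-\gamma(I-J_1)]$ equals $z_n$ on the ball of radius $\eta=\rho\delta/(1+\gamma)$ about $x_n$.

Fix any $u$ and use the weights
$$a_n=\frac1{n+n_0},\quad b_n=b(1-a_n),\quad c_n=c(1-a_n),\quad d_n=0,\tag{18}$$
with $n_0\ge1$ so large that $a_n\|u-x_{n+1}\|\le c\eta$ for all $n\ge1$. Denote the iterates of (1) by $\tilde x_n$. As long as $\|\tilde x_n-x_n\|\le\eta$, we have
$$\tilde x_{n+1}-x_{n+1}=b_n(\tilde x_n-x_n)+a_n(u-x_{n+1}).$$
So if $\|\tilde x_1-x_1\|\le\eta$, this bound persists and $\tilde x_n-x_n\to0$. The first inequality of (15) or (16) excludes $x_0=x_1$. Therefore $\{\tilde x_n\}$ does not converge. □

For $b>0$, the weights (18) meet all requirements on the weights in [3, Corollary 23].

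**Proposition 8.** *Let $\rho>0$ and $b\in[0,1)$.*

(a) *If $\gamma>\rho+2/c$, then a convex cycle exists.*

(b) *If $D(\sigma)<0$, then $\gamma$ is not admissible for equilibrium problems.*

*Proof.* (a) In $\mathbb R$, take $y_n=(-1)^nt$ and $v_n=(-1)^n(1-t)$, with $t\in(0,1)$ so small that $(\gamma-\rho)(1-t)>2/c$. Then $z_n=(-1)^{n+1}z_*$ and $w_n=(-1)^{n+1}w_*$, where
$$z_*=\frac{1+b}c>t,\qquad w_*=\frac{\gamma(1-t)-2/c}\rho>1-t.$$
The first two inequalities in (15) are clear. The third reads $(1-t)(z_*-t)<w_*(z_*-t)$.

(b) On $\mathbb R^2=\mathbb C$, take $f(x,y)=\langle itx,y-x\rangle$ with $t>0$. The mapping $x\mapsto x'$ is multiplication by
$$\zeta=b+c\,\frac{1+(1-\gamma)it}{(1+it)(1+i\rho t)},\qquad\text{where}\quad|\zeta|^2-1=-\frac{ct^2\big(D(\sigma)+(1+b)\rho^2t^2\big)}{(1+t^2)(1+\rho^2t^2)}.$$
For small $t$ we have $|\zeta|>1$. With $u=0$, $x_1\ne0$, and the weights (18), the iterates are unbounded. □

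The remaining examples are built from a walk with orthogonal increments. Let $\{\varepsilon_n\}$ be the standard basis of $\ell^2(\mathbb Z)$, and define $\omega_0=0$ and $\omega_n-\omega_{n+1}=\varepsilon_n$. A *moving average* is a sequence $P_n=\sum_jp_j\varepsilon_{n+j}$ with $\sum_j|p_j|<\infty$.

**Lemma 9.** *Suppose that $v_n$ and $y_n-\kappa\omega_n$ are moving averages for some constant $\kappa$. If (15), respectively (16), holds with indices ranging over $\mathbb Z$, then a convex, respectively monotone, cycle exists.*

*Proof.* By (14), $w_n$ and $z_n-\kappa\omega_n$ are moving averages too. Replace $\varepsilon_n$ by the $n$th standard basis vector of $\mathbb R^N$, indexed modulo $N$, minus $N^{-1}(1,\dots,1)$. The new vectors sum to zero over a period and have inner products $\delta_{ij}-1/N$. All sequences become $N$-periodic, and (14) is preserved.

Each inner product in (15) or (16) depends only on the difference $m$ of the indices. Call it $F(m)$ before the replacement and $F_N(m)$ after it. It is a fixed linear combination of terms
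$$\langle P_0,Q_0\rangle,\qquad\langle P_0,Q_{\pm m}\rangle,\qquad\langle P_0,\omega_0-\omega_{\pm m}\rangle,$$
where $P,Q$ are moving averages.

Let $N\to\infty$ and $0\le m_N<N$. After passing to a subsequence, there are two possibilities.

In the first, $m_N$ or $m_N-N$ is a constant $m$. Then $F_N(m_N)\to F(m)$ by dominated convergence, and $m\ne0$ if $m_N\neq0$.

In the second, $m_N\to\infty$, $N-m_N\to\infty$, and $m_N/N\to\lambda\in[0,1]$. Then $\langle P_0,Q_{\pm m_N}\rangle\to0$ and
$$\langle P_0,\omega_0-\omega_{m_N}\rangle\to(1-\lambda)\sum_{j\ge0}p_j-\lambda\sum_{j<0}p_j.$$
For $-m_N$ the same holds with $\lambda$ and $1-\lambda$ exchanged. Thus $F_N(m_N)\to(1-\lambda)F(+\infty)+\lambda F(-\infty)$.

In both cases the limit lies between the infimum and the supremum of $F$ over the relevant indices. Hence the strict inequalities persist for all large $N$. □

**Theorem 10.** *Let $b\in(0,1)$ and $X\ge2$. Suppose that $s\in[1/X,1)$ satisfies $bs(X-1)\le2$ and*
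$$Y<Y_s(X):=\frac{X(b+s)+b(X-1)^2(1-s^2)/4}{1+bs}.\tag{19}$$
*Then a convex cycle exists.*

*Proof.* Put $\xi=2/(X-1)$ and
$$y_n=\omega_n,\qquad v_n=\xi\sum_{j\ge0}(-s)^j\varepsilon_{n+j},\qquad V=\frac{\xi^2}{1-s^2}.$$
Then $v_n=\xi\varepsilon_n-sv_{n+1}$ and $\langle v_n,v_m\rangle=V(-s)^{|n-m|}$. By (5),
$$w_n=-A_1\varepsilon_n+A_2v_{n+1},\qquad z_n=y_{n+1}-B_1\varepsilon_n+B_2v_{n+1},$$
where
$$A_1=\frac{\xi(X+1)}{2c\rho},\quad A_2=\frac{Xs-1}{c\rho}\ge0,\quad B_1=\frac{b(1+\xi)}c,\quad B_2=\frac{1+bs}c.$$
We examine the four families of inner products in (15).

*Step 1.* We have $\langle v_0,y_0-y_m\rangle=0$ for $m\le0$. For $m\ge1$,
$$\langle v_0,y_0-y_m\rangle=\xi\,\frac{1-(-s)^m}{1+s}\ge\xi(1-s).$$

*Step 2.* We claim that
$$\langle v_1,z_m-y_1\rangle\le B_2V,\qquad\forall m.\tag{20}$$
For $m\le0$, the left side equals $B_2V(-s)^{-m}$. For $m\ge1$, Step 1 bounds it by
$$\langle v_1,z_m-y_{m+1}\rangle=-(-s)^{m-1}(B_1\xi+B_2Vs)\le s(B_1\xi+B_2Vs).$$
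The hypothesis $bs\le\xi$ is equivalent to $sB_1\le\xi B_2$. So the last expression is at most $B_2(\xi^2+Vs^2)=B_2V$.

*Step 3.* Put $h_0=\langle w_0,z_0-y_1\rangle=A_1B_1+A_2B_2V$. Since $\langle\varepsilon_0,y_m-y_1\rangle\in\{0,1\}$, Step 1 gives
$$\langle w_0,z_0-y_m\rangle=h_0+A_1\langle\varepsilon_0,y_m-y_1\rangle+A_2\langle v_1,y_1-y_m\rangle\ge h_0.$$
By (6) and (19),
$$c^2\rho(h_0-B_2V)=b-V\big(Y(1+bs)-X(b+s)\big)>0.$$
Together with (20), this proves the last inequality in (15).

*Step 4.* For every $m$,
$$\langle w_0,z_0-z_m\rangle=h_0+A_1\langle\varepsilon_0,z_m-y_1\rangle-A_2\langle v_1,z_m-y_1\rangle.$$
For $m\ge1$ the middle term vanishes, so (20) gives the lower bound $A_1B_1>0$. For $m=-l\le-1$ the expression equals
$$A_1\big(1+B_1+B_2\xi(-s)^{l-1}\big)+A_2B_2V\big(1-(-s)^l\big).$$
This is at least $A_1$ for odd $l$. Among even $l$ it is smallest at $l=2$. That value, multiplied by $4c^2\rho/\xi^2$, is
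$$\begin{aligned}&(X+1)\big(X-1-2s+2b(1-s^2)\big)+4(Xs-1)(1+bs)\\&\qquad>X^2-5+2s(X-1)\ \ge\ X^2-3-2/X\ \ge\ 0.\end{aligned}$$
Thus the second inequality in (15) holds.

It remains to make Step 1 strict. Replace $v_n$ by $v_n-t\varepsilon_{n-1}$ with $t>0$, and recompute (14). Then $\langle v_0,y_0-y_m\rangle=t$ for $m<0$. All inner products in (15) change by $O(t)$, uniformly in the indices. So (15) holds on $\mathbb Z$ for small $t$, and Lemma 9 applies. □

**Theorem 11.** *For each $b\in(0,1)$ there is a constant $K_b$ such that a monotone cycle exists whenever $\gamma\ge\sqrt{2(1+b)\rho/b}+K_b$.*

*Proof.* We take $K_b$ large. All $O$-constants below depend only on $b$. Put
$$\lambda=\frac{2(1+b)\rho}{b\gamma^2},\qquad t_1=\frac{2(1+b)}{b\gamma},\qquad t_2=t_1+\frac{21}{c\gamma}.$$
Then $1-\lambda\ge1-\sqrt\lambda\ge K_b/\gamma$. Let $U_n=\sum_j\xi_j\varepsilon_{n+j}$, where
$$\xi_0=1+b+t_2,\qquad\xi_j=-(1-b^2)b^{j-1},\qquad\xi_{-j}=ct_1b^{j-1}\qquad(j\ge1).$$
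We have $\|U_n\|^2=2(1+b)+O(1/\gamma)\le5$. Take $v_n=U_n/\gamma$ and $y_n=c\omega_n-v_n$. By (14),
$$x_n=c\omega_n,\qquad z_n=x_n-\varepsilon_n,\qquad\rho w_n=\varepsilon_n-U_n.$$
Write $T_m=\langle U_0,x_0-x_m\rangle$. For $m\ge1$,
$$T_m=(1-b^2)b^{m-1}+ct_2,\qquad T_{-m}=-ct_1(1-b^m).$$
Consequently $\rho\langle w_0,z_0-x_m\rangle=Q_m+O(1/\gamma)$, where $Q_m=1-(1-b^2)b^{m-1}$ for $m\ge1$ and $Q_m=b$ for $m\le0$.

For $m\ge1$ we obtain
$$\gamma\langle v_m-v_0,y_m-y_0\rangle=T_m+T_{-m}-\frac{\|U_m-U_0\|^2}\gamma\ge c(t_2-t_1)-\frac{20}\gamma=\frac1\gamma,$$
$$\rho\langle w_m-w_0,z_m-z_0\rangle=Q_m-\xi_m+Q_{-m}-\xi_{-m}+O(1/\gamma)=1+b+O(1/\gamma).$$
These give the first two inequalities in (16).

Next, $\langle U_m,x_m-z_0\rangle=T_{-m}+\xi_{-m}$. This number equals $t_1(b-Q_m)$ for $m\ge1$ and is positive for $m\le0$. Also $\rho t_1/\gamma=\lambda$ and $\rho\|U_m\|^2/\gamma^2=\lambda b+O(1/\gamma)$. Hence, for every $m$,
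$$\begin{aligned}\rho\langle v_m-w_0,y_m-z_0\rangle&=\frac\rho\gamma(T_{-m}+\xi_{-m})-\lambda b+Q_m+O(1/\gamma)\\&\ge(1-\lambda)Q_m-O(1/\gamma)\ \ge\ \frac{K_bb^2-O(1)}\gamma.\end{aligned}$$
For large $K_b$, (16) holds on $\mathbb Z$, and Lemma 9 applies. □

## 5. Applications

We now apply Sections 3 and 4 to the two thresholds, beginning with convex minimization.

**Theorem 12.** *Let $\rho>0$ and $b\in[0,1)$. For convex minimization the following assertions hold.*

(a) *Every $\gamma\in(0,\Gamma^*)$ is admissible.*

(b) *If $\theta(1+c\rho)\le1$ or $b\theta^2\rho\le1$, then no $\gamma>\Gamma^*$ is admissible.*

(c) *No $\gamma>\sqrt{1+\theta^2}\,\Gamma^*$ is admissible.*

*In (b) and (c), divergence occurs for a polyhedral function on a finite-dimensional cube and an open set of starting points.*

*Proof.* Part (a) is Theorem 5. For (b) and (c), it suffices by Lemma 7 and its proof to find convex cycles. Put $X_*=c\Gamma^*-1$, so that $\Psi(X_*)=Y$.

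*Case I: $X_*\le1/\theta$.* This is equivalent to $\theta(1+c\rho)\le1$. Here $\Gamma^*=\rho+2/c$, and Proposition 8(a) gives a convex cycle for every $\gamma>\Gamma^*$. In the other cases $b>0$.

*Case II: $1/\theta<X_*\le(1-\theta)/\theta^2$.* Then $\theta<1/2$ and $X_*>2$. For $X\ge X_*$, put
$$s(X)=\max\Big\{\frac{1/\theta-\theta X}{X-1},\ \frac1X\Big\}.$$
We have $1/X\le s(X)<1$ and $bs(X)(X-1)\le b/\theta\le2$.

The first entry attains the maximum exactly when $\theta X^2+(1-1/\theta)X-1\le0$. Since $1/\theta-\theta X_*\ge1$, this happens on an interval starting at $X_*$. Now with $\nu=s(X-1)$, formula (10) gives
$$S-sT=(1+bs)\big(Y-Y_s(X)\big)$$
for all $s$ and $Y$. By choice (c) in the proof of Proposition 4, it follows that $Y_{s(X)}(X)=\Psi(X)$ on that interval. Beyond it, $Y_{s(X)}(X)$ equals
$$Y_{1/X}(X)=1+\frac{b(X+1)^2}4\cdot\frac{1-X^{-2}}{1+b/X}.\tag{21}$$
So $Y_{s(X)}(X)$ is continuous and strictly increasing, and it equals $Y$ at $X_*$. Theorem 10 gives a convex cycle for every $\gamma>\Gamma^*$.

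These two cases prove (b). Indeed, suppose that $\theta Y>1$ and $b\theta^2\rho\le1$. Since $c/b=(1-\theta)^2/(2\theta)$, we get
$$\frac{1-\theta}\theta<c\rho\le\frac{(1-\theta)^2}{2\theta^3}.$$
This forces $\theta<1/2$. Therefore
$$Y\le\frac1{2\theta}+\frac{(1-\theta)^2}{2\theta^3}=\Psi\Big(\frac{1-\theta}{\theta^2}\Big),$$
and Case II applies.

*Case III: $X_*>\max\{1/\theta,(1-\theta)/\theta^2\}$ and $X_*\ge2$.* Put $Z=X_*+1$. Then $(1-\theta)/\theta^2\le Z\le(1+\theta)X_*$, so
$$Y-1=\frac{\theta Z^2}2-\theta Z+\frac{(1-\theta)^2}{2\theta}\le\frac{\theta Z^2}2\Big(1-\frac{1+\theta}Z\Big)\le\frac{\theta Z^2}2\Big(1-\frac1{X_*}\Big).$$
If $\gamma>\sqrt{1+\theta^2}\,\Gamma^*$, then $X>X_*$ and $b(X+1)^2/4>\theta Z^2/2$. The last fraction in (21) is at least $1-1/X$. Hence $Y<Y_{1/X}(X)$, and Theorem 10 applies with $s=1/X$.

*Case IV: $1/\theta<X_*<2$.* Here $0<\theta X_*-1<2\theta-1\le\theta^2$, so
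$$\frac{\rho+2/c}{\Gamma^*}=\frac{Y+1}{X_*+1}=1+\frac{(\theta X_*-1)^2}{2\theta(X_*+1)}\le1+\frac{\theta^2}4\le\sqrt{1+\theta^2}.$$
Proposition 8(a) applies.

The four cases are exhaustive, which proves (c). □

For small $b>0$, the linear branch of (3) ends near $\rho=2/b$, while Theorem 12 gives the exact threshold up to about $\rho=4/b^3$. At that point the threshold is about $4/b^2$. This is far below the bound $\rho+2/c$ supplied by the one-dimensional example in Proposition 8(a).

We turn to equilibrium problems. The larger root of $D$ is $\rho+\Gamma_{\rm rot}$, where
$$\Gamma_{\rm rot}=\frac{1+b\rho+\sqrt{1+2b\rho+\rho^2}}c.$$

**Theorem 13.** *Let $\rho>0$ and $b\in(0,1)$.*

(a) *If $2\rho bc\le1-3b$, then $\Gamma_{\rm eq}(\rho,b)=\Gamma_{\rm rot}$. Otherwise $\Gamma_{\rm eq}(\rho,b)<\Gamma_{\rm rot}$.*

(b) *With $K_b$ as in Theorem 11,*
$$-\frac{1+b}b\le\Gamma_{\rm eq}(\rho,b)-\sqrt{\frac{2(1+b)\rho}b}\le K_b.$$

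*Proof.* (a) Proposition 8(b) gives $\Gamma_{\rm eq}\le\Gamma_{\rm rot}$. The polynomial $D$ is concave and $D(1)=1+b>0$. So for $\sigma\ge1$, we have $D(\sigma)>0$ exactly when $\sigma<\rho+\Gamma_{\rm rot}$. Put $\chi=2\rho bc+3b-1$. Direct computation gives
$$D(1/b)=\chi/b^2,\qquad D(2\rho+2/c)=2\rho\chi/c.$$
If $\chi\le0$, then $\rho+\Gamma_{\rm rot}\le1/b$, and Theorem 6 with condition (i) covers every $\gamma<\Gamma_{\rm rot}$. If $\chi>0$, then Proposition 8(a) and Lemma 7 give $\Gamma_{\rm eq}\le\rho+2/c<\Gamma_{\rm rot}$.

(b) The upper bound follows from Theorem 11 and Lemma 7. If $0<\gamma<\sqrt{2(1+b)\rho/b}-(1+b)/b$, then
$$\gamma+\frac{b\gamma^2}{2(1+b)}<\rho,$$
so Theorem 6 with condition (ii) shows that $\gamma$ is admissible. □

The exact thresholds outside the ranges of Theorems 12(b) and 13(a) remain open. We also do not decide whether a threshold is itself admissible.

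## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] Y.-Y. Huang and C.-C. Hong, "A unified iterative treatment for solutions of problems of split feasibility and equilibrium in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2013, 2013.

[4] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *Journal of Global Optimization*, vol. 82, pp. 351–373, 2022.

[5] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," *Fixed Point Theory and Algorithms for Sciences and Engineering*, vol. 2021, 2021.

[6] A. Cegielski, S. Reich, and R. Zalas, "Regularity of the product of two relaxed cutters with relaxation parameters beyond two," arXiv:2502.06642, 2025.

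[7] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM Journal on Optimization*, vol. 27, pp. 2153–2181, 2017.

[8] F. Iutzeler and J. M. Hendrickx, "A generic online acceleration scheme for optimization algorithms via relaxation and inertia," arXiv:1603.05398, 2016.

[9] B. Grimmer, "Provably faster gradient descent via long steps," *SIAM Journal on Optimization*, vol. 34, 2024.

[10] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.

[11] B. Wang, S. Ma, J. Yang, and D. Zhou, "Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum," arXiv:2410.08890, 2024.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

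[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[15] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, 1999.

[16] S. Takahashi, W. Takahashi, and M. Toyoda, "Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 147, pp. 27–41, 2010.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

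[18] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
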